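\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\X}{\mathfrak X}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\x}{\mathbf x}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Mesoscopic Rates of Convergence in Relative Error\\ for the Bulk of Complex Hermitian Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We compare the unfolded bulk eigenvalues of an $N\times N$ complex Hermitian random matrix with the sine process in \emph{relative} error, uniformly over all events involving at most $n$ eigenvalues in a window of at most $2n$ mean spacings. For the Gaussian unitary ensemble (GUE), the Laguerre and Jacobi ensembles with fixed parameters, and unitary ensembles with a regular analytic potential, the relative error is $O(n^2/N)$ when $n\le c\sqrt N$. For complex Wigner matrices whose entries have all moments and either a Gaussian component or a suitably smooth density, it is $O(n^2N^{-1+\varepsilon})$ when $n\le N^{1/2-\varepsilon}$. The exponent $1/2$ is sharp, already for the GUE. In particular, Dyson's large gap formula, including its constant, holds for these matrices down to probabilities $\exp(-N^{1-\varepsilon})$. For arbitrary entries with stretched exponential tails we prove that the relative error vanishes for interval counts when $n$ is at most a small power of $N$. The main tool is a weighted trace class inequality for ratios of Janossy densities.
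\end{abstract}

\section{Introduction}

\subsection{Relative Error and Mesoscopic Information}

There are two classical ways to make the central limit theorem quantitative. The Berry--Esseen theorem bounds the difference between a probability and its Gaussian approximation. Cram\'er's theorem bounds their ratio, and identifies the zone in which the approximation remains correct for very unlikely events.

Cai and Taljan \cite{CT} proved results of the first kind for the classical unitary ensembles. For the number of GUE eigenvalues in a rescaled bulk window $[-s,s]$, they bound the Wasserstein distance to the sine process count by $C\max\{s^{10},1\}/N$. Their aim is to compare individual point counts as the window grows. In a growing window, however, most values of the count are extremely unlikely. For the sine process, Dyson's formula, proved in \cite{Kr,Eh,DIKZ}, reads
\begin{equation}\label{dyson}
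\PP\{\cN_{Sine}([-s,s])=0\}=(1+o(1))\,2^{1/12}e^{3\zeta'(-1)}(\pi s)^{-1/4}e^{-\pi^2s^2/2},\qquad s\to\infty.
\end{equation}
An additive error that is polynomial in $N$ cannot detect this probability once $s\gg\sqrt{\log N}$.

This paper answers the question of the second kind in the bulk of the complex Hermitian class. We show that the sine process predicts the probability of every event, however rare, until the size of the window or the number of points in it approaches $\sqrt N$. This is true for the classical ensembles and also for Wigner matrices with regular entries.

\subsection{Determinantal Point Processes and Janossy Densities}

Let $\X$ be a point process on $\mathbb R$, with counting function $\cN_\X$, and let $I$ be a compact interval. The \textbf{Janossy density} $j^I_\X(\x)$, for $\x=(x_1,\dots,x_k)\in I^k$, is the density of the event that the points of $\X$ in $I$ are exactly $x_1,\dots,x_k$. Thus, for a measurable set $\mathcal E$ of configurations,
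\[
\PP\{\X\cap I\in\mathcal E\}=\sum_{k\ge0}\frac1{k!}\int_{I^k}\mathbf 1_{\mathcal E}(\x)\,j^I_\X(\x)\,d\x .
\]
If $\X$ is a determinantal point process (DPP) with continuous kernel $K$, its Janossy density is
\begin{equation}\label{jan}
j^I_K(\x)=\sum_{m\ge0}\frac{(-1)^m}{m!}\int_{I^m}\det\big(K(x_p,x_q)\big)_{p,q=1}^{k+m}\,dx_{k+1}\cdots dx_{k+m}.
\end{equation}
The \textbf{sine process} $\X_{Sine}$ is the DPP with kernel
\[
K_{Sine}(x,y)=\frac{\sin\pi(x-y)}{\pi(x-y)}=\int_{-\pi}^{\pi}e^{i\omega(x-y)}\frac{d\omega}{2\pi}.
\]
Throughout, the $x_p$ are distinct and $\Delta(\x)=\prod_{p<q}(x_q-x_p)$.

\subsection{Unitary Ensembles and Wigner Matrices}

By a \textbf{unitary ensemble} we mean $N$ points with joint density proportional to $\Delta(\lambda)^2\prod_pw(\lambda_p)$, where $w$ is one of the following weights.
\begin{itemize}
\item $w=e^{-NV}$ on $\mathbb R$, where $V$ is real analytic, $V(x)/\log|x|\to\infty$ as $|x|\to\infty$, and $V$ is regular in the sense of \cite{DKMVZ}. The GUE is $V(x)=x^2/2$.
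\item $w=x^ae^{-Nx}$ on $(0,\infty)$ (the LUE) or $w=(1-x)^a(1+x)^b$ on $(-1,1)$ (the JUE), with fixed $a,b>-1$.
\end{itemize}

For a real array $\alpha=(\alpha_{pq})_{p,q\le N}$, let $H[\alpha]$ be the Hermitian matrix with
\[
H[\alpha]_{pp}=\frac{\alpha_{pp}}{\sqrt N},\qquad H[\alpha]_{pq}=\frac{\alpha_{pq}+i\alpha_{qp}}{\sqrt{2N}}\quad(p<q).
\]
This is a \textbf{Wigner matrix} if the $\alpha_{pq}$ are independent copies of a variable $\xi$ with mean $0$, variance $1$ and finite moments of all orders. We call $\xi$ \textbf{regular} if at least one of the following holds.
\begin{itemize}
\item[(G)] $\xi$ is the sum of two independent variables, one of which is a nondegenerate Gaussian.
\item[(S)] $\xi$ has a density $f$ in the Schwartz class, and $\int_{\{f>0\}}|f^{(m)}/f|^q f<\infty$ for all $m,q\ge1$.
\end{itemize}
Condition (S) holds for every rapidly decaying density $e^{-U}$ such that each derivative of $U$ grows at most polynomially. It also holds for the usual compactly supported bump densities.

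In each model let $\rho$ be the limiting eigenvalue density. For Wigner matrices $\rho(x)=\frac1{2\pi}\sqrt{(4-x^2)_+}$. Fix $E$ in the interior of the support with $\rho(E)>0$. The \textbf{unfolded process} is
\[
\X_N=\{T_N(\lambda_1),\dots,T_N(\lambda_N)\},\qquad T_N(x)=N\int_E^x\rho,
\]
and $\cN_N$ is its counting function. Constants $c,C>0$ may change from line to line and may depend on $E$ and on the model.

\subsection{Qualitative Statement of Results}

For an integer $n\ge1$, let $\mathcal R_n(\X)\in[0,\infty]$ be the smallest number such that
\[
\big|\PP\{\X\cap I\in\mathcal E\}-\PP\{\X_{Sine}\cap I\in\mathcal E\}\big|\le\mathcal R_n(\X)\,\PP\{\X_{Sine}\cap I\in\mathcal E\}
\]
for every compact interval $I\subset[-n,n]$ and every measurable set $\mathcal E$ of configurations with at most $n$ points. Equivalently, $\mathcal R_n(\X)$ is the essential supremum of $|j^I_\X/j^I_{Sine}-1|$ over such intervals and configurations. The admissible events include large gaps, overcrowding, prescribed counts in arbitrary Borel subsets of $I$, and arbitrarily close collisions of many eigenvalues.

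Our main results say that $\mathcal R_n(\X_N)$ is at most of order $n^2/N$, with a loss of $N^\varepsilon$ for regular Wigner matrices. For the GUE it does not tend to zero when $n$ is of order $\sqrt N$. Some regularity of the entries is needed for a statement about all events, since a discrete $\xi$ gives a discrete spectral law. For such entries we obtain a result about point counts in a smaller range.

\subsection{Outline of Proof}

The arguments of \cite{CT} start from an inequality derived from work of E.~and M.~Meckes \cite{MM}, which bounds the distance between two counts by the trace class norm $\|\cdot\|_1$ of the difference of the kernels. We start from a multiplicative counterpart, in which the norm is weighted by the reference process.

Fix $I$ and $\x\in I^k$. Regard $L^2(I)\oplus\mathbb C^k$ as the $L^2$ space of $I$ together with $k$ extra unit atoms at $x_1,\dots,x_k$. A continuous function $u$ defines a vector $\widehat u=(u|_I,u(x_1),\dots,u(x_k))$ of this space, and a continuous kernel $K$ defines an integral operator $\widehat K$ on it. Write $\mathcal K$ for the operator on $L^2(I)$ and $K_\x$ for the matrix $(K(x_p,x_q))$.

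\begin{lemma}\label{key}
Let $K$ and $K'$ be continuous kernels that are trace class on $L^2(I)$. Suppose that $K$ is Hermitian and positive semidefinite, $\|\mathcal K\|<1$, and $K_\x$ is invertible. Put $W=(1-\mathcal K)^{-1/2}\oplus K_\x^{-1/2}$. Then
\[
\left|\frac{j^I_{K'}(\x)}{j^I_K(\x)}-1\right|\le\exp\big\|W(\widehat{K'}-\widehat K)W\big\|_1-1,
\qquad |j^I_K(\x)|\ge\det(1-\mathcal K)\det K_\x .
\]
\end{lemma}

\begin{proof}
We have $\det(1-\widehat K(1\oplus\lambda))=\lambda^k\det((1\oplus\lambda^{-1})-\widehat K)$. Expanding the left side in its Fredholm series and comparing the coefficients of $\lambda^k$ with \eqref{jan} gives
\[
j^I_K(\x)=(-1)^k\det(\Pi-\widehat K),\qquad \Pi=1\oplus0 .
\]
The same formula holds for $K'$. For some operator $Z:\mathbb C^k\to L^2(I)$,
\[
J:=W(\Pi-\widehat K)W=\begin{pmatrix}1&Z\\ Z^*&-1\end{pmatrix},\qquad J^2=(1+ZZ^*)\oplus(1+Z^*Z)\ge1.
\]
Hence $|\det J|\ge1$, which is the second claim, and $\|J^{-1}\|\le1$. The ratio of the Janossy densities is $\det(1-J^{-1}W(\widehat{K'}-\widehat K)W)$, so the first claim follows from $|\det(1-T)-1|\le e^{\|T\|_1}-1$.
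\end{proof}

For the sine kernel on $[-n,n]$ the norm of $W$ is exponentially large, so the lemma would be useless for a generic perturbation of size $1/N$. The perturbations that arise from random matrices are not generic. After unfolding, they consist of the two waves $e^{\pm i\pi x}$ with slowly varying analytic amplitudes. We show that $W$ sends these two waves to vectors of norm $O(n)$, wherever the points $x_p$ are placed. This produces the factor $n^2/N$.

The kernel $K'$ need not be Hermitian. We can therefore apply the lemma to a fixed matrix plus a small multiple of a GUE matrix. Averaging over the fixed matrix requires exponential moments, because the events under study are far less likely than the exceptional events in the usual local laws. Finally we remove the Gaussian component in two ways that preserve relative errors.

\section{Statement of Results}

\subsection{Exact Statements}

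\begin{theorem}\label{unitary}
(Unitary ensembles) For each unitary ensemble of Section 1.3 there are $c,C>0$ such that, for $N$ large and $1\le n\le c\sqrt N$,
\[
\mathcal R_n(\X_N)\le\frac{Cn^2}{N}.
\]
\end{theorem}

\begin{theorem}\label{wigner}
(Regular Wigner matrices) Consider complex Wigner matrices with $\xi$ satisfying (G) or (S). Let $E\in(-2,2)$ and $0<\varepsilon<1/2$. There is $C$ such that, for $N$ large and $1\le n\le N^{1/2-\varepsilon}$,
\[
\mathcal R_n(\X_N)\le\frac{Cn^2}{N^{1-\varepsilon}}.
\]
\end{theorem}

\begin{theorem}\label{general}
(Arbitrary entries) Consider complex Wigner matrices with $\PP\{|\xi|>u\}\le C\exp(-u^{\vartheta})$ for some $\vartheta>0$ and all $u>0$. Let $E\in(-2,2)$. There is $c>0$ such that, uniformly in $1\le s\le N^c$ and integers $0\le k\le N^c$,
\[
\PP\{\cN_N([-s,s])=k\}=\big(1+O(N^{-c})\big)\,\PP\{\cN_{Sine}([-s,s])=k\}.
\]
\end{theorem}

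\begin{corollary}
(Dyson's formula) Let $s=s_N\to\infty$. Assume $s=o(\sqrt N)$ in the setting of Theorem \ref{unitary}, $s\le N^{1/2-\varepsilon}$ in that of Theorem \ref{wigner}, or $s\le N^c$ in that of Theorem \ref{general}. Then
\[
\PP\{\cN_N([-s,s])=0\}=(1+o(1))\,2^{1/12}e^{3\zeta'(-1)}(\pi s)^{-1/4}e^{-\pi^2s^2/2}.
\]
\end{corollary}

\begin{proof}
Apply the relevant theorem to the empty configuration and use \eqref{dyson}.
\end{proof}

Neither the scale $\sqrt N$ nor the rate $1/N$ at fixed $n$ can be improved.

\begin{proposition}\label{sharp}
(Sharpness) For the GUE at $E=0$ put
\[
\varrho_{N,k}=\lim_{s\downarrow0}\frac{\PP\{\cN_N([-s,s])=k\}}{\PP\{\cN_{Sine}([-s,s])=k\}} .
\]
If $k/\sqrt N\to\gamma\in(0,\infty)$, then $\varrho_{N,k}\to e^{-\gamma^4/24}$. Also $|\varrho_{N,1}-1|\sim1/(4N)$. Consequently, for the GUE at $E=0$, $\mathcal R_n(\X_N)\to0$ if and only if $n=o(\sqrt N)$.
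\end{proposition}

\subsection{Comparison with Other Results}

Bulk universality for Wigner matrices was proved in increasing generality in \cite{Jo,EPRSY,TV,BEYY}, among other works. These theorems have additive errors. Zhang \cite{Zh} obtained the additive rate $N^{-1/2+\varepsilon}$ for a gap with a fixed label, and conjectured the rate $N^{-1+\varepsilon}$. For bounded $n$, Theorem \ref{wigner} attains the latter exponent in a different setting, namely at a fixed energy and for regular complex entries.

Rare local events have been studied mainly at polynomially small probabilities. The largest bulk gap involves windows of order $\sqrt{\log N}$. Its law was found by Feng and Wei \cite{FW} for the GUE and the circular unitary ensemble (CUE), and by Charlier \cite{Ch} for more general unitary ensembles. Its universality for Wigner matrices is due to Bourgade \cite{Bo} and to Landon, Lopatto and Marcinek \cite{LLM}. Feng and Wei compare Fredholm determinants multiplicatively using $\|(1-\mathcal K)^{-1}\|$, which is the closest precursor of the case $k=0$ of Lemma \ref{key}. At the edge, Erd\H os and Xu \cite{EX} adapt Green function comparison to events of polynomially small probability, and \cite{EKS} determines the range of Tracy--Widom upper tail asymptotics for unitary ensembles. We know of no earlier relative error bound for Wigner matrices on bulk windows of polynomial size, nor of one that is uniform over all events in such a window for the GUE.

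Particular events in integrable models can be computed beyond our range. The uniform Toeplitz asymptotics of \cite{DIKZ} show that the CUE gap probability divided by \eqref{dyson} tends to $e^{-\pi^4\gamma^4/12}$ when $s\sim\gamma\sqrt N$. So the threshold of Proposition \ref{sharp} also appears in the length of the window.

Several of our tools are borrowed. The kernel of the deformed GUE, and the idea of removing its singularity before a saddle point analysis, come from \cite{BH,Jo}. Reversing the heat flow is from \cite{EPRSY}; we need a version with pointwise domination. Section 3.5 is a multiplicative form of the four moment method \cite{TV,EYYb}, in the spirit of \cite{EX}. The estimates for exponential sums in Lemma \ref{waves} are of classical type \cite{Ti,Er}. We do not treat real symmetric matrices or the spectral edges, and we make no attempt to optimize the exponent in Theorem \ref{general}.

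\section{Proofs}

Unless stated otherwise, $I\subset[-n,n]$ is a compact interval and $\x\in I^k$ with $k\le n$. We write $D_M=\{z\in\mathbb C:|z|<M\}$. The indices $\sigma,\tau$ range over $\{+1,-1\}$.

\subsection{The sine process}

All constants in this subsection are absolute, and $W$ is the weight of Lemma \ref{key} for $K=K_{Sine}$.

\begin{lemma}\label{waves}
For $u(y)=y^me^{\pm i\pi y}$ and every integer $m\ge0$,
\begin{equation}\label{wavebound}
\|W\widehat u\|\le Cn\,(Cn^2)^m .
\end{equation}
Moreover,
\begin{equation}\label{lower}
j^I_{Sine}(\x)\ge(2n)^{-Cn^2}\Delta(\x)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $e_\omega(y)=e^{i\omega y}$ for $\omega\in\mathbb C$, and put $r=|\omega\mp\pi|$. We first prove
\begin{equation}\label{growth}
\|W\widehat{e_\omega}\|\le Cn\exp\big(Cn(\sqrt r+r)\big).
\end{equation}

\emph{The component in $L^2(I)$.} By duality and Plancherel's theorem, its norm is the supremum of $|p(\omega)|$ over the functions
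\[
p(\omega)=\int_I\varphi(y)e^{i\omega y}dy,\quad\varphi\in L^2(I),\qquad\text{with}\quad\int_{\mathbb R\setminus[-\pi,\pi]}|p|^2\frac{d\omega}{2\pi}\le1 .
\]
On the plane slit along $\mathbb R\setminus(-\pi,\pi)$ set $F(\omega)=p(\omega)\exp(-2n\sqrt{\pi^2-\omega^2})$, with the principal square root. On the slits $|F|=|p|$. Since $\re\sqrt{\pi^2-\omega^2}\ge|\im\omega|$, we have $|F(\omega)|\le C_\varphi e^{-|\im\omega|}$, so large circles do not contribute to Cauchy's formula. Applying Cauchy--Schwarz along the slits gives $|F(\omega)|\le C|\im\omega|^{-1/2}$. Hence
\[
|p(\omega)|\le C|\im\omega|^{-1/2}\exp\big(2n|\pi^2-\omega^2|^{1/2}\big).
\]
Averaging $p$ over the disc of radius $n^{-2}$ about $\omega$ gives the bound in \eqref{growth}.

\emph{The component in $\mathbb C^k$.} Its norm is the supremum of $|p(\omega)|$ over the sums
\[
p(\omega)=\sum_{l=1}^kc_le^{i\omega x_l}\qquad\text{with}\quad\|p\|^2:=\int_{-\pi}^\pi|p|^2\frac{d\omega}{2\pi}\le1 .
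\]
Put $a_m=p^{(m)}(0)/(2n)^m$ and $A=\max_{m<k}|a_m|$. The series $\sum_ma_mz^m$ equals $q(z)/\prod_l(1-ix_lz/2n)$, where $q$ is a polynomial of degree less than $k$. On $|z|=1$ the numerator is at most $kA(3/2)^k$ in modulus, and the denominator is at least $2^{-k}$. Thus $|a_m|\le Ae^{2n}$ for all $m$, and
\begin{equation}\label{crude}
|p(\omega)|\le Ae^{2n(1+|\omega|)}.
\end{equation}
Let $p_d$ be the Taylor polynomial of $p$ of degree $d=C_0n$. If the integer $C_0$ is large enough, the bound on the $a_m$ gives $|p-p_d|\le10^{-d}A$ on $D_5$. Expansion in Legendre polynomials gives
\begin{equation}\label{legendre}
|p_d(\pi z)|\le(d+1)\,\big|z+\sqrt{z^2-1}\big|^d\,\|p_d\|,
\end{equation}
where the root is chosen so that the modulus is at least $1$. By Cauchy's estimate and \eqref{legendre},
\[
A\le\max_{|\omega|=1}|p_d(\omega)|\le4^d(1+10^{-d}A).
\]
Therefore $A\le2\cdot4^d$, so $|p-p_d|\le1$ on $D_5$ and $\|p_d\|\le2$. The bound in \eqref{growth} now follows from \eqref{legendre} for $r\le1$, and from \eqref{crude} for $r\ge1$.

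To obtain \eqref{wavebound} for $m\ge1$, apply Cauchy's estimate to the $m$th derivative of $\omega\mapsto W\widehat{e_\omega}$ at $\pm\pi$, using the circle of radius $m/n^2$. The case $m=0$ is \eqref{growth} itself.

For \eqref{lower}, note that $K_\x$ is the Gram matrix of the functions $e^{i\omega x_l}$. Its determinant is the product over $m\le k$ of the minimum of $\|p\|^2$ among the sums $p=e^{i\omega x_m}+\sum_{l<m}c_le^{i\omega x_l}$. For such a sum, the bound on $A$ gives
\[
\prod_{l<m}|x_m-x_l|=\Big|\prod_{l<m}(\partial_\omega-ix_l)\,p\,(0)\Big|\le(3n)^n\cdot2\cdot4^d\,\|p\| .
\]
Hence $\det K_\x\ge(2n)^{-Cn^2}\Delta(\x)^2$. The gap probability $\det(1-\mathcal K)$ is at least $e^{-Cn^2}$ by \eqref{dyson}. Now use the second claim of Lemma \ref{key}.
\end{proof}

\begin{proposition}\label{type}
Suppose that
\[
K(x,y)=K_{Sine}(x,y)+\sum_{\sigma,\tau}e^{i\pi(\sigma x-\tau y)}r_{\sigma\tau}(x,y),
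\]
where each $r_{\sigma\tau}$ is holomorphic and bounded by $\delta$ on $D_M^2$. If $n^2\le cM$, then
\[
\big|j^I_K(\x)/j^I_{Sine}(\x)-1\big|\le e^{C\delta n^2}-1 .
\]
\end{proposition}

\begin{proof}
The coefficient of $x^my^l$ in $r_{\sigma\tau}$ is at most $\delta M^{-m-l}$, and each monomial contributes an operator of rank one. By \eqref{wavebound}, the trace class norm in Lemma \ref{key} is at most $C\delta n^2\sum_{m,l\ge0}(Cn^2/M)^{m+l}\le C\delta n^2$.
\end{proof}

We will use the following consequence of the maximum principle. If $b$ is holomorphic on $D_M^2$ and vanishes on the diagonal, then
\begin{equation}\label{divide}
\sup_{D_{M/2}^2}\left|\frac{b(x,y)}{x-y}\right|\le\frac2M\sup_{D_M^2}|b| .
\end{equation}
The next lemma allows us to change the unfolding map.

\begin{lemma}\label{change}
Let $\phi$ be holomorphic on $D_M$ and real on the real axis, with $\phi(0)=0$ and $|\phi'-1|\le\delta\le1/10$. If $n^2\le cM$, then
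\[
\left|\log\frac{j^{\phi(I)}_{Sine}(\phi(\x))\prod_l\phi'(x_l)}{j^I_{Sine}(\x)}\right|\le C\delta n^2 .
\]
\end{lemma}

\begin{proof}
Let $L=\lceil M\rceil$ and $\phi_m(z)=z+\frac mL(\phi(z)-z)$ for $0\le m\le L$. Each $\phi_m$ is injective and its image contains $D_{M/2}$. On that disc, $\psi=\phi_{m+1}\circ\phi_m^{-1}$ satisfies $|\psi'-1|\le2\delta/L$ and $|\psi(z)-z|\le\delta$. Near the origin, the process $\psi^{-1}(\X_{Sine})$ has kernel
\[
\sum_\sigma\frac{\sigma\,a_\sigma(x,y)\,e^{i\pi\sigma(x-y)}}{2\pi i(x-y)},\qquad
a_\sigma(x,y)=\frac{(x-y)\sqrt{\psi'(x)\psi'(y)}}{\psi(x)-\psi(y)}\,e^{i\pi\sigma(\psi(x)-x-\psi(y)+y)} .
\]
Here $a_\sigma(x,x)=1$ and $|a_\sigma-1|\le C\delta$ on $D_{M/2}^2$. By \eqref{divide}, Proposition \ref{type} applies on $D_{M/4}$ with the bound $C\delta/M$. Use it on $\phi_m(I)\subset[-2n,2n]$ at the points $\phi_m(\x)$. It shows that the logarithm of $j^{\phi_m(I)}_{Sine}(\phi_m(\x))\prod_l\phi_m'(x_l)$ changes by at most $C\delta n^2/M$ when $m$ increases by one. Sum over $m$.
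\end{proof}

\subsection{Oscillatory kernels and unitary ensembles}

\begin{proposition}\label{osc}
Let $U=E+D_r$. Let $\theta$ be holomorphic on $U$ and real on the real axis, with $\theta'(E)>0$ and $|\theta'/\theta'(E)-1|\le1/2$. Put $M=r\theta'(E)$. Let $\X$ be a DPP on $U\cap\mathbb R$ whose continuous kernel satisfies
\[
(x-y)K(x,y)=\sum_{\sigma,\tau}b_{\sigma\tau}(x,y)\,e^{i\pi(\sigma\theta(x)-\tau\theta(y))}.
\]
Suppose that the $b_{\sigma\tau}$ are holomorphic and bounded by $B$ on $U^2$, and that
\[
\Big|b_{\sigma\tau}(x,x)-\frac{\sigma\,\mathbf 1_{\sigma=\tau}}{2\pi i}\Big|\le Be^{-4\pi M},\qquad x\in U.
\]
Then $\mathfrak Y=\theta(\X)-\theta(E)$ satisfies $|j^I_{\mathfrak Y}(\x)/j^I_{Sine}(\x)-1|\le Cn^2/M$ whenever $n^2\le cM$, where $c,C$ depend only on $B$.
\end{proposition}

\begin{proof}
The map $\theta-\theta(E)$ is injective and its image contains $D_{M/2}$. Passing to this variable multiplies $b_{\sigma\tau}$ by
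\[
e^{i\pi(\sigma-\tau)\theta(E)}\cdot\frac{\theta(x)-\theta(y)}{(x-y)\sqrt{\theta'(x)\theta'(y)}} .
\]
The second factor is bounded by $3$ and equals $1$ on the diagonal. We may therefore assume that $\theta(x)=x$ and $U=D_{M/2}$, with $3B$ in place of $B$. Define
\[
b_0(x,y)=e^{-i\pi(x-y)}\sum_{\sigma,\tau}\Big(b_{\sigma\tau}(x,x)-\frac{\sigma\,\mathbf 1_{\sigma=\tau}}{2\pi i}\Big)e^{i\pi(\sigma x-\tau y)} .
\]
Then $|b_0|\le CB$ on $U^2$, and
\[
(x-y)(K-K_{Sine})(x,y)=b_0(x,y)e^{i\pi(x-y)}+\sum_{\sigma,\tau}\big(b_{\sigma\tau}(x,y)-b_{\sigma\tau}(x,x)\big)e^{i\pi(\sigma x-\tau y)} .
\]
Setting $y=x$ shows that $b_0(x,x)=0$ for real $x$, and hence on all of $U$. Every amplitude on the right thus vanishes on the diagonal. By \eqref{divide}, Proposition \ref{type} applies on $D_{M/4}$ with $\delta=CB/M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unitary}]
We use the following output of the Riemann--Hilbert analysis of orthogonal polynomials; see \cite{DKMVZ,Ku} for $w=e^{-NV}$, \cite{Va} for the LUE and \cite{KV} for the JUE. There are a fixed disc $U$ centered at $E$ and holomorphic functions $S_N:U\to SL_2(\mathbb C)$, bounded uniformly for $N$ large, such that the correlation kernel satisfies
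\[
(x-y)K_N(x,y)=\frac1{2\pi i}\begin{pmatrix}-e^{i\pi\theta(y)}&e^{-i\pi\theta(y)}\end{pmatrix}S_N(y)^{-1}S_N(x)\begin{pmatrix}e^{-i\pi\theta(x)}\\ e^{i\pi\theta(x)}\end{pmatrix},
\]
where $\theta-T_N$ is a real constant. Here $S_N$ is the solution after the lenses are opened, continued from the upper lens across the real axis, with any $N$-independent factor of the weight absorbed into it.

Since $S_N(x)^{-1}S_N(x)$ is the identity, the diagonal condition of Proposition \ref{osc} holds with no error. The density $\rho$ is analytic and positive at $E$, so after shrinking $U$ the proposition applies with $M=cN$.
\end{proof}

\subsection{The deformed GUE}

Let $A$ be a fixed Hermitian matrix with eigenvalues $a_1,\dots,a_N$, let $G$ be a GUE matrix, and let $1/N\le t\le1/2$. Denote by $j^I_A$ the Janossy density of the spectrum of $A+\sqrt t\,G$, unfolded by the semicircle map $T_N$ at $E\in(-2,2)$.

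Put $m_A(z)=N^{-1}\Tr(A-z)^{-1}$, and let $m_t$ be the Stieltjes transform of the semicircle law of variance $1-t$. For complex $x$ near $E$ let $m(x)=\frac12(-x+i\sqrt{4-x^2})$. Write $E+tm(E)=w_0+iv$ with $w_0,v$ real, so that $v$ is a positive constant times $t$. We measure the irregularity of $A$ by
\[
\cD(A)=N\sup_{\im z\ge v/10}|m_A(z)-m_t(z)| .
\]

\begin{proposition}\label{deformed}
There are $c,C>0$, depending only on $E$, such that if $t\le c$, $\cD(A)\le cN$ and $n^2\le cNt$, then
\[
\left|\log\frac{j^I_A(\x)}{j^I_{Sine}(\x)}\right|\le Cn^2\Big(\frac1{Nt}+\frac{\cD(A)}N\Big).
\]
\end{proposition}

\begin{proof}
Let $P(z)=\det(z-A)$ and $\Phi_x(z)=P(z)e^{N(z-x)^2/2t}$. By \cite{BH,Jo}, the spectrum of $A+\sqrt t\,G$ is a DPP with kernel
\[
K(x,y)=\frac N{(2\pi i)^2t}\oint dz\int dw\,\frac{\Phi_y(w)}{\Phi_x(z)}\frac1{w-z}.
\]
The $z$ contour surrounds the $a_l$ counterclockwise, and the $w$ contour is an upward vertical line that does not meet it. We verify the hypotheses of Proposition \ref{osc} on $U=E+D_{c_1t}$, where $c_1$ is small.

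\emph{Step 1: saddle points.} On the half-plane $\im z\ge v/5$ we have $t|m_t'|\le C\sqrt t$. By Cauchy's estimate, if $c$ is small then
\begin{equation}\label{flat}
|m_A|\le2,\qquad t|m_A'|\le1/10
\end{equation}
there. The quadratic equations for $m$ and $m_t$ show that $m_t(x+tm(x))=m(x)$ for $x\in U$. Hence $z\mapsto x+tm_A(z)$ is a contraction of the closed disc of radius $2t\cD(A)/N$ about $x+tm(x)$. Its fixed point $\zeta_+(x)$ is holomorphic in $x$, and
\begin{equation}\label{saddle}
|m_A(\zeta_+(x))-m(x)|\le2\cD(A)/N,\qquad|\zeta_+(x)-w_0-iv|\le v/100 .
\end{equation}
We also arrange that $|\im x|\le v/100$ on $U$. Put $\zeta_-(x)=\overline{\zeta_+(\bar x)}$. Since $\Phi_x'/\Phi_x=\frac Nt(z-x-tm_A(z))$, Taylor's formula and \eqref{flat} give
\begin{equation}\label{gauss}
\frac{\Phi_x(z)}{\Phi_x(\zeta_\sigma(x))}=\exp\Big(\frac N{2t}(z-\zeta_\sigma(x))^2(1+\omega)\Big),\quad|\omega|\le\frac1{10},\qquad\text{for }\sigma\im z\ge\frac v5 .
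\end{equation}
Write $\Phi_x(\zeta_\sigma(x))=\kappa(x)e^{-i\pi\sigma\theta(x)}$, where $\kappa$ and $\theta$ are holomorphic on $U$, $\kappa$ has no zeros, and $\theta$ is real on the real axis. Differentiating gives $\theta'=N(m_A(\zeta_+)-m_A(\zeta_-))/2\pi i$. By \eqref{saddle},
\begin{equation}\label{theta}
|\theta'-N\rho|\le\cD(A)\qquad\text{on }U .
\end{equation}

\emph{Step 2: four terms.} Let $Q(z,w)=1-\frac tN\sum_l(z-a_l)^{-1}(w-a_l)^{-1}$. Direct differentiation gives
\begin{equation}\label{parts}
(\partial_z+\partial_w)\frac{\Phi_y(w)}{\Phi_x(z)(w-z)}=\frac Nt\Big(\frac{x-y}{w-z}+Q(z,w)\Big)\frac{\Phi_y(w)}{\Phi_x(z)} .
\end{equation}
The left side integrates to zero, so $(x-y)K(x,y)$ is $N/(4\pi^2t)$ times the double integral of $Q(z,w)\Phi_y(w)/\Phi_x(z)$. This integrand is entire in $w$, and the contours may now cross. Let $\gamma_\sigma$ be a horizontal line in $\{\sigma\im z>0\}$, oriented to the right, and let $\Gamma_\tau$ be the ray from $w_0$ to $w_0+i\tau\infty$. Then
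\[
(x-y)K(x,y)=\sum_{\sigma,\tau}\mathcal I_{\sigma\tau}(x,y),\qquad
\mathcal I_{\sigma\tau}=-\frac{\sigma\tau N}{4\pi^2t}\int_{\gamma_\sigma}dz\int_{\Gamma_\tau}dw\,Q(z,w)\frac{\Phi_y(w)}{\Phi_x(z)} .
\]
Define the holomorphic functions $b_{\sigma\tau}(x,y)=\mathcal I_{\sigma\tau}(x,y)\,\Phi_x(\zeta_\sigma(x))/\Phi_y(\zeta_\tau(y))$. The kernel $\kappa(x)K(x,y)/\kappa(y)$ defines the same process as $K$ and has the form required in Proposition \ref{osc}.

\emph{Step 3: the amplitudes are bounded.} Let $\gamma_\sigma$ pass through $\zeta_\sigma(x)$. By \eqref{gauss},
\begin{equation}\label{zint}
\int_{\gamma_\sigma}\Big|\frac{\Phi_x(\zeta_\sigma(x))}{\Phi_x(z)}\Big|\,|dz|\le C\sqrt{t/N}.
\end{equation}
Deform $\Gamma_\tau$ into three pieces: the segment from $w_0$ to $w_1=w_0+i\tau v/4$, the segment from $w_1$ to $\zeta_\tau(y)$, and a vertical ray. When $|\im z|,|\im w|\ge v/5$, Cauchy--Schwarz and \eqref{flat} give
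\begin{equation}\label{Qbound}
\frac tN\sum_l\frac1{|z-a_l||w-a_l|}\le t\Big(\frac{\im m_A(z)}{\im z}\cdot\frac{\im m_A(w)}{\im w}\Big)^{1/2}\le C .
\end{equation}
On the last two pieces, \eqref{saddle} and \eqref{gauss} yield
\[
|\Phi_y(w)|\le|\Phi_y(\zeta_\tau(y))|\exp\big(-0.4N|w-\zeta_\tau(y)|^2/t\big).
\]
At $w=w_1$ the exponential factor is at most $\exp(-0.2Nv^2/t)$. On the first piece, $|P(w)|$ and each $|P(w)/(w-a_l)|$ are largest at $w_1$, while $|e^{N(w-y)^2/2t}|$ exceeds its value at $w_1$ by a factor of at most $\exp(0.04Nv^2/t)$. Using \eqref{Qbound} at $w_1$, we find on the first piece that
\begin{equation}\label{small}
(1+|Q(z,w)|)\,|\Phi_y(w)|\le Ce^{-0.1Nv^2/t}\,|\Phi_y(\zeta_\tau(y))| .
\end{equation}
The $w$ integral of $|Q\Phi_y|$ is therefore at most $C\sqrt{t/N}\,|\Phi_y(\zeta_\tau(y))|$. Together with \eqref{zint}, this gives $|b_{\sigma\tau}|\le C$.

\emph{Step 4: the diagonal.} Let $y=x$ and $\Psi_\sigma(w)=\int_{\gamma_\sigma}\Phi_x(z)^{-1}(w-z)^{-1}dz$. For $w\notin\gamma_\sigma$, \eqref{parts} shows that
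\[
\frac Nt\int_{\gamma_\sigma}Q(z,w)\frac{\Phi_x(w)}{\Phi_x(z)}\,dz=(\Phi_x\Psi_\sigma)'(w).
\]
The function $\Phi_x\Psi_\sigma$ vanishes at $w_0\pm i\infty$ and jumps by $-2\pi i$ when $w$ crosses $\gamma_\sigma$ upwards. The ray $\Gamma_\tau$ crosses $\gamma_\sigma$ exactly when $\sigma=\tau$. Hence
\[
\mathcal I_{\sigma\tau}(x,x)=\frac{\sigma\,\mathbf 1_{\sigma=\tau}}{2\pi i}+\frac{\sigma\tau}{4\pi^2}\Phi_x(w_0)\Psi_\sigma(w_0).
\]
By \eqref{zint} and \eqref{small}, $b_{\sigma\tau}(x,x)$ differs from $\sigma\mathbf 1_{\sigma=\tau}/2\pi i$ by at most $Ce^{-0.1Nv^2/t}$. For small $c_1$ this is at most $Ce^{-4\pi M}$, where $M=c_1t\theta'(E)$ is of order $Nt$.

\emph{Step 5: conclusion.} Proposition \ref{osc} gives the relative error $Cn^2/(Nt)$ when the spectrum is unfolded by $\theta-\theta(E)$. By \eqref{theta}, the map $\phi=(\theta-\theta(E))\circ T_N^{-1}$ satisfies $|\phi'-1|\le C\cD(A)/N$ on a disc of radius of order $Nt$. Apply the former estimate on $\phi(I)\subset[-2n,2n]$, and then Lemma \ref{change}.
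\end{proof}

For irregular $A$ we need a crude bound that still has the correct order of vanishing at collisions. If $J_1,\dots,J_k$ are intervals of length $h$, then
\begin{equation}\label{vand}
\int_{J_1\times\dots\times J_k}\Delta(\mathbf y)^2d\mathbf y\ge(h/2)^k\,(h/4k)^{k(k-1)} ,
\end{equation}
as one sees by choosing each $y_l$ at distance at least $h/4k$ from its predecessors.

\begin{lemma}\label{apriori}
For $N$ large, $n\le\sqrt N$ and every Hermitian $A$, we have $j^I_A(\x)\le N^{Cn^2}j^I_{Sine}(\x)$.
\end{lemma}

\begin{proof}
By Weyl's integration formula, the law of the unordered eigenvalues is a mixture, indexed by the eigenvectors, of densities proportional to $\Delta(\lambda)^2\prod_lg_l(\lambda_l)$. Each $g_l$ is a Gaussian density of variance $t/N$. Condition also on $\lambda_{k+1},\dots,\lambda_N$. The density of the first $k$ eigenvalues is then
\[
Z^{-1}\Delta(\lambda_1,\dots,\lambda_k)^2\prod_{l\le k}q(\lambda_l)^2g_l(\lambda_l),
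\]
where $q$ is a real polynomial of degree at most $N$.

Fix $\lambda_1,\dots,\lambda_k$. Since $Nt\ge1$, we have $g_l\ge g_l(\lambda_l)/2$ on one of the two intervals of length $1/N$ with endpoint $\lambda_l$. By Markov's inequality for polynomials, that interval contains a subinterval of length $h=1/(4N^3)$, near the maximum of $|q|$, on which $|q|\ge|q(\lambda_l)|/2$. By \eqref{vand},
\[
Z\ge N^{-Ck^2}\prod_{l\le k}q(\lambda_l)^2g_l(\lambda_l).
\]
Thus the $k$-point correlation function is at most $N^{Ck^2}\Delta(\lambda_1,\dots,\lambda_k)^2$. The correlation function dominates the Janossy density, and $T_N'\ge1$ near $E$. Hence $j^I_A(\x)\le N^{Ck^2}\Delta(\x)^2$, and \eqref{lower} finishes the proof.
\end{proof}

\subsection{Regular Wigner matrices}

\begin{proposition}\label{average}
Fix $0<a<1/5$ and let $t=N^{-a}$. Let $A=H[\alpha]$, where the $\alpha_{pq}$ are i.i.d.\ with a law that may depend on $N$. Assume the following.
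\begin{itemize}
\item[(i)] $\PP\{|\alpha_{11}|>N^a\}\le N^{-2}$ for $N$ large.
\item[(ii)] $A$ can be coupled with a Wigner matrix $H_0$, whose entry variable has each moment bounded uniformly in $N$, so that $\PP\{\|A-\sqrt{1-t}\,H_0\|\le1/N\}\to1$.
\end{itemize}
Then, for $N$ large and $n^2\le N^{1-5a}$,
\[
\big|\EE j^I_A(\x)/j^I_{Sine}(\x)-1\big|\le Cn^2N^{4a-1}.
\]
\end{proposition}

\begin{proof}
We claim that
\begin{equation}\label{expmom}
\EE\exp\big(N^{-4a}\cD(A)\big)\le C .
\end{equation}
Let $A'$ be obtained by replacing each $\alpha_{pq}$ of modulus greater than $N^a$ by zero, and let $Z$ be the number of replacements. By (i), $\EE e^Z\le e^2$. Since $A-A'$ has rank at most $2Z$, interlacing gives $|\cD(A)-\cD(A')|\le CZ/t$.

Eigenvalue rigidity \cite[Theorem 2.9]{BK} implies that, with probability tending to one, the distances of the eigenvalues of $H_0$ from the semicircle quantiles sum to at most $N^{a/2}$. For $\im z\ge v/10$ the function $u\mapsto(u-z)^{-1}$ is $Ct^{-2}$-Lipschitz. With (ii), it follows that $\PP\{\cD(A')\le N^{3a}\}\to1$.

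The real and imaginary parts of $(u-z)^{-1}$ are each a difference of two convex $Ct^{-2}$-Lipschitz functions, obtained by splitting the second derivative according to its sign. The trace of such a convex function of $H[\alpha]$ is a convex $Ct^{-2}$-Lipschitz function of $\alpha\in\mathbb R^{N^2}$. The entries defining $A'$ are independent and bounded by $N^a$. Talagrand's inequality, applied as in \cite{GZ}, therefore gives a constant $\mu(z)$ with
\[
\PP\{|Nm_{A'}(z)-\mu(z)|\ge u\}\le C\exp(-cu^2N^{-6a}).
\]
The previous paragraph forces $|\mu(z)-Nm_t(z)|\le CN^{3a}$. Since $\|A'\|\le N$, the points with $|z|\ge N^2$ contribute at most $1$ to $\cD(A')$. A union bound over a grid of mesh $N^{-2}$ in the remaining region gives
\[
\PP\{\cD(A')\ge CN^{3a}+u\}\le N^C\exp(-cu^2N^{-6a}).
\]
Together with the bound on $Z$ and Cauchy--Schwarz, this proves \eqref{expmom}.

On $\{\cD(A)\le cN\}$, Proposition \ref{deformed} gives $|j^I_A/j^I_{Sine}-1|\le e^Y-1$, where $Y=Cn^2(N^a+\cD(A))/N$. Since $n^2N^{4a-1}\le N^{-a}$, \eqref{expmom} and convexity give $\EE(e^Y-1)\le Cn^2N^{4a-1}$. By Lemma \ref{apriori} and \eqref{expmom}, the complementary event contributes at most $CN^{Cn^2}\exp(-cN^{1-4a})$. This is smaller than $1/N$ for $N$ large, because $n^2\le N^{1-5a}$.
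\end{proof}

\begin{proof}[Proof of Theorem \ref{wigner}]
Take $a=\varepsilon/4$ and $t=N^{-a}$. Under (G), for $N$ large the matrix has the law of $\sqrt{1-t}\,H_0+\sqrt t\,G$, where $H_0$ is an independent Wigner matrix with uniformly bounded moments. Proposition \ref{average} gives the result.

Now assume (S). Let $g_t$ be the centered Gaussian density of variance $t$, fix an integer $L\ge10/a$, and put
\[
f_t=\sum_{m<L}\frac{(-t/2)^m}{m!}f^{(2m)} .
\]
This function has integral $1$, first moment $0$ and second moment $1-t$. The $t$-derivative of $g_t*f_t$ is a constant multiple of $t^{L-1}g_t*f^{(2L)}$. Since $f$ is a Schwartz function,
\[
|g_t*f_t-f|(x)\le Ct^L(1+x^2)^{-1}.
\]
Almost everywhere on $\{f=0\}$ we have $f_t=0$. On $\{f>0\}$ the negative part of $f_t$ satisfies $f_t^-\le f\,|f_t/f-1|^L$. By (S) and Cauchy--Schwarz, $\int(1+x^2)f_t^-\le Ct^L$. Convolution with $g_t$ decreases $(1+x^2)^{-1}$ by at most a constant factor. Thus, with $h=f_t^-+Ct^L(1+x^2)^{-1}$,
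\begin{equation}\label{dom}
|f-g_t*f_t^+|\le g_t*h,\qquad\int h\le CN^{-10}.
\end{equation}

Let $\mu$, $\mu_0$ and $\mu_1$ be the product measures on $\mathbb R^{N^2}$ whose factors have densities $f$, $g_t*f_t^+$ and $g_t*(f_t^++h)$. Expanding the products and using \eqref{dom} gives the inequality of measures
\begin{equation}\label{sandwich}
|\mu-\mu_0|\le\mu_1-\mu_0 .
\end{equation}
Both $\mu_0$ and $\mu_1$ have mass $1+O(N^{-8})$. After normalization, each describes a matrix $H[\alpha]+\sqrt t\,G$, where $\alpha_{11}$ has density proportional to $f_t^+$ or to $f_t^++h$.

In the first case, $\alpha_{11}$ has uniformly bounded moments, mean $O(N^{-10})$ and variance $1-t+O(N^{-10})$. So (i) holds, and (ii) holds with $H_0$ obtained by standardizing the entries. In the second case, the law of $\alpha_{11}$ is within $O(N^{-10})$ of the first in total variation, so (i) and (ii) hold again.

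By Proposition \ref{average}, both $\mu_0$ and $\mu_1$ give each event in the definition of $\mathcal R_n$ its sine probability times $1+O(n^2N^{\varepsilon-1})$. By \eqref{sandwich}, so does $\mu$.
\end{proof}

\subsection{Arbitrary entries}

Let $R_1\le R_2\le\cdots$ be the absolute values of the points of a process, and set $R_0=0$. The count in $[-s,s]$ equals $k$ exactly when $R_k\le s<R_{k+1}$. For $l\ge1$ the variable $R_l$ has density
\begin{equation}\label{Rdens}
q_l(r)=\frac1{(l-1)!}\sum_\sigma\int_{[-r,r]^{l-1}}j^{[-r,r]}(\mathbf y,\sigma r)\,d\mathbf y ,
\end{equation}
and we put $q_0=0$. Let $\mathcal B_h$ be the event that $R_k$ or $R_{k+1}$ lies in $[s-h,s+h]$, and write $P_k(s)=\PP\{\cN_{Sine}([-s,s])=k\}$. The next lemma lets us smooth the count at a small relative cost.

\begin{lemma}\label{collar}
Let $1\le s\le n$, $k\le n$ and $0<h\le n^{-6}/4$. Then $P_k(s)\ge e^{-Cn^3}$, and for the sine process $\PP(\mathcal B_h)\le Cn^6h\,P_k(s)$.
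\end{lemma}

\begin{proof}
Let $1/2\le r\le2n$. The bound $P_k(r)\ge e^{-Cn^3}$ follows from \eqref{lower} and \eqref{vand}. For $0\le u\le1/4$ put
\[
\varphi(u)=\PP\{R_k\le r-u,\ R_{k+1}>r+u\}=\frac1{k!}\int_{[-r+u,\,r-u]^k}j_{Sine}^{[-r-u,\,r+u]}(\mathbf y)\,d\mathbf y .
\]
Then $0\le\varphi\le P_k(r)$ and $-\varphi'(0)=q_k(r)+q_{k+1}(r)$. Insert \eqref{jan} and rescale all variables to $[-1,1]$. This shows that $\varphi$ extends to an entire function. For complex $|u|\le1$ the kernel entries are bounded, so Hadamard's inequality gives
\[
|\varphi(u)|\le\sum_{l\ge0}\frac{(Cn)^l\,l^{l/2}}{l!}\le e^{Cn^2}.
\]
A Taylor polynomial of degree $Cn^3$ therefore approximates $\varphi$ within $P_k(r)$ on $[0,1/4]$. Markov's inequality for this polynomial yields
\[
q_k(r)+q_{k+1}(r)\le Cn^6P_k(r).
\]
Since $P_k'=q_k-q_{k+1}$, it follows that $P_k(r)\le CP_k(s)$ for $|r-s|\le h$. Integrate over $r\in[s-h,s+h]$.
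\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Let $H$ be the given matrix and $t=N^{-1/100}$. By \cite[Lemma 3.4]{EYYb}, there is a variable $\xi'=\sqrt{1-t}\,\xi''+\sqrt t\,g$ whose first three moments equal those of $\xi$ and whose fourth moment differs by $O(t)$. Here $g$ is an independent standard Gaussian, and $\xi''$ is standardized and has stretched exponential tails uniformly in $N$. Let $H'$ be the Wigner matrix built from $\xi'$. Proposition \ref{average} applies to it with $a=1/100$.

Fix a small $\varepsilon>0$. We use the local semicircle law of \cite[Theorem 2.1]{EYYr} in the following form. There is $\kappa\in(0,\varepsilon)$ such that, for any $H[\alpha]$ with independent $\alpha_{pq}$ each distributed as $\xi$ or $\xi'$, with probability at least $1-\exp(-N^\kappa)$ all resolvent entries are bounded by a constant for $|\re z|\le3$ and $N^{-1+\varepsilon}\le\im z\le1$. Decreasing $\kappa$, we may assume that $\EE[|\xi|^5;|\xi|>N^\varepsilon]\le\exp(-N^\kappa)$ for $N$ large, and likewise for $\xi'$. Put
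\[
n=\lceil N^{\kappa/10}\rceil,\qquad\Lambda=N^{\kappa/2},\qquad h=N^{-\varepsilon},
\]
and let $1\le s\le n$ and $k\le n$.

\emph{Smoothing.} Let $I_r=T_N^{-1}([-r,r])$. Choose smooth functions with
\[
\mathbf 1_{I_{s-h}}\le\chi_-\le\mathbf 1_{I_s}\le\chi_+\le\mathbf 1_{I_{s+h}},\qquad|\chi_\pm^{(m)}|\le C_mN^{(1+\varepsilon)m}.
\]
Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
\[
F_\pm(H)=-\Lambda\big[\psi(\Tr\chi_\mp(H)-k)+\psi(k-\Tr\chi_\pm(H))\big].
\]
If $\mathcal E$ is the event that $I_s$ contains exactly $k$ eigenvalues, then
\begin{equation}\label{squeeze}
e^{F_-}-e^{-\Lambda}\le\mathbf 1_{\mathcal E}\le e^{F_+},\qquad|e^{F_\pm}-\mathbf 1_{\mathcal E}|\le e^{-\Lambda}+\mathbf 1_{\mathcal B_h}.
\end{equation}
By Proposition \ref{average} and \eqref{Rdens}, the probability of $\mathcal B_h$ for $H'$ is at most a constant times its sine probability. Since $n^3=o(\Lambda)$, Lemma \ref{collar} and Proposition \ref{average} give
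\begin{equation}\label{Hprime}
\EE e^{F_\pm(H')}=(1+O(N^{-c}))P_k(s).
\end{equation}

\emph{Replacement.} Let $F$ be $F_+$ or $F_-$. Replace the $N^2$ real variables of $H$ by those of $H'$, one at a time. At a given step, let $H(u)$ be the matrix in which the current variable is set equal to $u$. By the resolvent identity, there is an event $\mathcal G$ depending only on the other variables, with probability at least $1-2\exp(-N^\kappa)$, on which the resolvent bound above holds for every $H(u)$ with $|u|\le N^\varepsilon$.

By the Ward identity, $\eta$ times the largest resolvent entry at $z=x+i\eta$ is nondecreasing in $\eta$. On $\mathcal G$, for $\eta\le N^{-1+\varepsilon}$ and $1\le m\le5$, we therefore have
\[
|\partial_u^m\Tr(H(u)-z)^{-1}|\le CN^{-m/2}\eta^{-1}(N^{-1+\varepsilon}/\eta)^m .
\]
Put $\eta_1=N^{-1-\varepsilon}$. The functions $\chi_\pm$ have supports of length at most $N^{-1+\varepsilon}$. They have almost analytic extensions supported in $|\im z|\le\eta_1$, whose $\bar\partial$-derivatives are at most $C\eta_1^{-7}|\im z|^6$. The Helffer--Sj\"ostrand formula gives $|\partial_u^m\Tr\chi_\pm(H(u))|\le CN^{12\varepsilon-m/2}$. Consequently, for an absolute constant $C_1$ and $N$ large, on $\mathcal G$ and for $|u|\le N^\varepsilon$,
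\[
|F(H(u))-F(H(0))|\le1,\qquad|\partial_u^me^{F(H(u))}|\le N^{C_1\varepsilon-m/2}e^{F(H(0))}.
\]
Taylor expansion to fourth order and the moment matching now give
\begin{align*}
\big|\EE e^{F(H(\xi'))}-\EE e^{F(H(\xi))}\big|
&\le CN^{C_1\varepsilon}(tN^{-2}+N^{-5/2})\,\EE\big[e^{F(H(0))};\mathcal G\big]+C\exp(-N^\kappa)\\
&\le CN^{C_1\varepsilon-2}\,t\;\EE e^{F(H(\xi))}.
\end{align*}
In the last step we absorbed the additive error using $e^F\ge e^{-2\Lambda}$. Choose $\varepsilon$ so that $C_1\varepsilon<1/200$. Multiplying over the $N^2$ steps gives $\EE e^{F(H)}=(1+O(N^{-1/200}))\EE e^{F(H')}$. The theorem follows from \eqref{squeeze} and \eqref{Hprime}.
\end{proof}

\subsection{Sharpness}

\begin{proof}[Proof of Proposition \ref{sharp}]
Rescale the GUE to have weight $e^{-y^2}$, so that the unfolding map has derivative $\sqrt{2N}/\pi$ at $0$. Let $D_{N,k}$ be the limit of the $k$-point correlation function divided by $\Delta^2$, as all $k$ arguments tend to $0$. The monic orthogonal polynomials for $|y|^{2k}e^{-y^2}$ reduce to Laguerre polynomials in $y^2$. Their squared norms are
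\[
h^{(k)}_m=\lfloor m/2\rfloor!\;\Gamma\big(\lceil m/2\rceil+k+\tfrac12\big).
\]
Integrating out the other $N-k$ eigenvalues gives $D_{N,k}=\prod_{m<N-k}h_m^{(k)}\big/\prod_{m<N}h_m^{(0)}$. Hence
\[
\frac{D_{N,l+1}}{D_{N,l}}=\frac{\Gamma(d+l+\frac32)}{\Gamma(d+1)\,\Gamma(l+\frac12)\,\Gamma(l+\frac32)},\qquad d=\Big\lfloor\frac{N-l-1}2\Big\rfloor .
\]
The number $\varrho_{N,k}$ equals $D_{N,k}(\pi/\sqrt{2N})^{k^2}$ divided by a constant that depends only on $k$. By Theorem \ref{unitary}, it tends to $1$ for each fixed $k$. This identifies the constant and shows that
\[
\frac{\varrho_{N,l+1}}{\varrho_{N,l}}=\Big(\frac2N\Big)^{2b}\,\frac{\Gamma(y+\frac12+b)}{\Gamma(y+\frac12-b)},\qquad b=\frac l2+\frac14,\quad y=\frac N2-\frac{(-1)^{N-l}}4 .
\]
Since $(\log\Gamma)'(u+\frac12)=\log u+O(u^{-2})$, for $l=O(\sqrt N)$ we obtain
\[
\log\frac{\varrho_{N,l+1}}{\varrho_{N,l}}=-(-1)^{N-l}\,\frac{l+\frac12}{2N}-\frac{(l+\frac12)^3}{6N^2}+O\Big(\frac{l+1}{N^2}\Big).
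\]
As $\varrho_{N,0}=1$, the case $l=0$ gives $|\varrho_{N,1}-1|\sim1/(4N)$. Summing over $l<k$, the alternating terms contribute $O(k/N)$, so $\log\varrho_{N,k}=-k^4/(24N^2)+o(1)$. Finally $\mathcal R_n(\X_N)\ge|\varrho_{N,k}-1|$ for every $k\le n$. Together with Theorem \ref{unitary}, this proves the last assertion.
\end{proof}

\end{document}
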